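# A Short Proof of Exponential Convergence for AdaBoost.Iter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Cho, Libgober and Ding [3] that the training error of AdaBoost.Iter decays exponentially under iterative weak learnability. One application of Bernoulli's inequality shows that each round reduces the exponential loss by a fraction at least as large as an explicit square. This replaces the calculus in the original argument. The proof is self-contained and holds for every epoch length. Its rate is explicit, and for two classes it is the classical rate of AdaBoost.

## CCS CONCEPTS

• **Theory of computation → Boosting**.

## KEYWORDS

AdaBoost.Iter, Multiclass Boosting, Training Error, Bernoulli's Inequality

## 1 INTRODUCTION

AdaBoost [7] turns binary classifiers that barely beat a coin toss into an ensemble with exponentially small training error. SAMME [10] carries the construction over to many classes, but [8] showed that beating a random guess is then insufficient for boosting. [3], building on the preprint [2], restored the guarantee with AdaBoost.Iter, which runs a SAMME-type procedure repeatedly and discards one class per instance after each run. Their main result, Theorem 6.2 of [3], states that the training error decays exponentially in the length of a run.

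The proof in [2, 3] studies the factor $\varphi(\epsilon)$ by which a round with error $\epsilon$ multiplies the exponential loss. This factor is a sum of two products of fractional powers. The proof establishes that $\varphi$ is strictly concave, evaluates $\varphi$ and $\varphi'$ at the error of a random guess (the derivative is computed in [2]), and deduces that $\varphi$ is monotone. The rate is left in terms of $\varphi$.

Related guarantees are known for other algorithms. [5, 6] bounded relaxed forms of the training error for weak classifiers that only beat a random guess. [1] eliminated classes recursively using Hedge with a fixed step size, tuned from an estimate of the weak learner's advantage. These results do not cover the adaptive step size of AdaBoost.Iter, which does not minimize the exponential loss when there are more than two classes. We know of no proof of the theorem other than that of [2, 3].

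This paper shows that no analysis of $\varphi$ is needed. Our observation is that the step size of AdaBoost.Iter is, after rescaling, the step size of a *binary classifier that may abstain*. Bernoulli's inequality bounds the multiclass loss factor by the binary one, which is one minus a square. The proof then consists of this inequality and a pointwise bound on the mistakes of the final classifier.

The use of the exponential loss is due to [7, 9]. The formula for abstaining classifiers is due to [9], and its form as one minus a square appears in [4]. Our pointwise bound is a version of the union bound in [3]. Our contribution is the comparison with abstention and the resulting short proof, which invokes no result from these papers.

Section 2 fixes notation. Sections 3 and 4 recall the hypothesis and the algorithm. Section 5 states the theorem and explains the idea, and Section 6 concludes. Appendix A contains the entire proof. The separate generalization bounds of [3] are not our subject.

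## 2 PRELIMINARIES

Let $y:X\to A$ assign to each instance its true class in $A=\{1,\dots,|A|\}$, where $2\le |A|<\infty$. Let $S$ be a finite, nonempty sample of instances. We write $\mathbf P_{\mathcal S}$ and $\mathbf E_{\mathcal S}$ for probability and expectation when $x$ is drawn uniformly from $S$.

Let $\mathcal H$ be a set of weak classifiers $h:X\to A$. For $1\le i\le I=|A|-1$, put

$$A_i=\{1,\dots,|A|-i+1\},\qquad \mathcal H_i=\{h\in\mathcal H: h(X)\subset A_i\}.$$

## 3 ITERATIVE WEAK LEARNABILITY

We state the condition of [3] only for the sets $A_i$, since the algorithm uses no others.

**Definition 3.1.** $\mathcal H$ is *iteratively weakly learnable* if for each $i\le I$ there is $\rho_i>0$ with the following property. For every labeling $z:S\to A_i$ and every distribution $d$ over $S$, some $h\in\mathcal H_i$ satisfies

$$\sum_{x\in S}\big(\mathbb I[h(x)=z(x)]-\mathbb I[h(x)\ne z(x)]\big)\,d(x)\ \ge\ \frac{2-|A_i|}{|A_i|}+\rho_i. \tag{1}$$

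If $\epsilon=\mathbf P_d(h(x)\neq z(x))$, the left side is $1-2\epsilon$. Thus (1) says that $h$ improves on the error of a random guess by a fixed factor:

$$\epsilon\le(1-\gamma_i)\,\frac{|A_i|-1}{|A_i|},\qquad\text{where }\ \gamma_i=\frac{|A_i|\,\rho_i}{2(|A_i|-1)}. \tag{2}$$

We use (1) only for the labelings and distributions that the algorithm encounters, as do Section 5.2 and Appendix A of [3]. These labelings change between epochs. The next example shows that the condition cannot be read as concerning the original labeling $y$ alone.

**Example 3.2** ([1], Section 2; see also [8]). Let $X=S=\{x_1,x_2,x_3\}$, $|A|=3$, $y=(1,2,3)$ and $\mathcal H=\{(1,1,3),(2,2,3)\}$. The only set of classes containing all the true labels is $A$. Under any distribution, one of the two classifiers has accuracy at least $1/2>1/3$. Yet neither separates $x_1$ from $x_2$, so any rule based on their outputs misclassifies one of these points.

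## 4 ALGORITHM CONSTRUCTION

AdaBoost.Iter [3] runs $I$ epochs of $K$ rounds each. An instance $x$ enters epoch $i$ with a list of $|A_i|$ surviving classes, initially all of $A$. Let $\lambda_i^x(a)$ be the position of class $a$. Surviving classes occupy the positions in $A_i$ in increasing order, and eliminated classes are placed after them.

The target in epoch $i$ is the position of the true class, $y_i(x)=\lambda_i^x(y(x))$. If the true class has already been eliminated, $y_i(x)$ may be given any value in $A_i$. The proof does not depend on this choice, and by Corollary 5.2 the case does not arise on $S$ when $K$ is large.

### 4.1 Within Epoch $i$

The score of position $a$ after $k$ rounds is

$$\Psi^a_{i,k}(x)=\sum_{s=1}^k\alpha_{i,s}\big(|A_i|\,\mathbb I[h_{i,s}(x)=a]-1\big),\qquad \Psi^a_{i,0}(x)=0. \tag{3}$$

Round $k$ weights the sample by the distribution

$$d_{i,k}(x)\ \propto\ \exp\big(-\Psi^{y_i(x)}_{i,k-1}(x)\big), \tag{4}$$

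which is the multiplicative update of [3] in closed form. It selects any $h_{i,k}\in\mathcal H_i$ satisfying (1) with $z=y_i$ and $d=d_{i,k}$. If the weighted error of $h_{i,k}$ is $\epsilon_{i,k}>0$, its coefficient is

$$\alpha_{i,k}=\frac1{2(|A_i|-1)}\log\frac{(|A_i|-1)(1-\epsilon_{i,k})}{\epsilon_{i,k}}. \tag{5}$$

If $\epsilon_{i,k}=0$, training stops early and epoch $i$ is not completed.

### 4.2 Between Epochs

By (3), the scores of the positions in $A_i$ sum to zero. Hence each $x$ has a surviving class whose position has a nonpositive score after round $K$. One such class, for instance a lowest-scoring one, is deleted from the list of $x$. The proof allows any such choice.

### 4.3 Final Classifier

If all epochs are completed, the output is

$$\tau^K_{\mathsf{Iter}}(x)\in\arg\max_{a\in A}\ \sum_{i=1}^{I}\mathbb I\Big[\Psi_{i,K}^{\lambda_i^x(a)}(x)>0\Big]. \tag{6}$$

If training stops early in round $k$ of epoch $i$, then $\tau^K_{\mathsf{Iter}}(x)$ is the class in position $h_{i,k}(x)$.

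## 5 PERFORMANCE

**Theorem 5.1.** *Let $A$ and $S$ be finite, let $\mathcal H$ be iteratively weakly learnable, and put $\underline\rho=\frac12\min_i\gamma_i^2>0$. Then for every $K\ge1$,*

$$\mathbf P_{\mathcal S}\big(\tau^K_{\mathsf{Iter}}(x)\ne y(x)\big)\ \le\ (|A|-1)\,e^{-\underline\rho K}.$$

*More generally, for any $\mathcal H$, the bound holds for every run in which each selected $h_{i,k}$ satisfies (1) for $y_i$ and $d_{i,k}$.*

*Proof.* The proof is given in Appendix A. □

This contains Theorem 6.2 of [3], which gives the bound $|A|e^{-\underline\rho K}$ for some $\underline\rho>0$ and all sufficiently large $K$. If $|A|=2$ and every weak classifier has error at most $\frac12-\delta$, we may take $\gamma_1=2\delta$. The bound is then $e^{-2\delta^2K}$, as in [7].

To see the idea, put $q=|A_i|-1$ and consider a weak classifier with error $\epsilon$. Let the target compete against a single rival, drawn uniformly from the $q$ other positions. The classifier votes for the target with probability $u^2=1-\epsilon$, votes for the rival with probability $v^2=\epsilon/q$, and otherwise abstains. For such a binary classifier, [4, 9] use the coefficient $\log(u/v)$ and obtain the loss factor $1-(u-v)^2$. By (5), $q\alpha_{i,k}$ is exactly $\log(u/v)$. Appendix A checks directly that the loss factor of AdaBoost.Iter is no larger than the binary one.

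**Corollary 5.2.** *Under the assumptions of Theorem 5.1, if $K>(\log|S|)/\underline\rho$, then no true class on $S$ is eliminated and the training error is zero.*

*Proof.* By (8) below, $\exp(-\Psi_{i,K}^{y_i(x)}(x))\le|S|e^{-\underline\rho K}<1$ for every $x\in S$ and every completed epoch $i$. All these scores are therefore positive. The proof of (9) shows that $y(x)$ then survives and is the output. □

## 6 CONCLUSION

A round of AdaBoost.Iter reduces the exponential loss at least as much as the corresponding round of binary boosting against a random rival class. Bernoulli's inequality expresses this comparison and is an equality when two classes remain. With it, the multiclass theorem follows from elementary algebra, with an explicit rate and no lower bound on the epoch length.

## REFERENCES

[1] Nataly Brukhim, Amit Daniely, Yishay Mansour, and Shay Moran. 2023. Multiclass Boosting: Simple and Intuitive Weak Learning Criteria. arXiv:2307.00642.

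[2] In-Koo Cho and Jonathan Libgober. 2021. Iterative Weak Learnability and Multi-Class AdaBoost. arXiv:2101.10542.

[3] In-Koo Cho, Jonathan A. Libgober, and Cheng Ding. 2024. Iterative Weak Learnability and Multiclass AdaBoost. In *Proceedings of KDD '24*. ACM. doi:10.1145/3637528.3671842.

[4] William W. Cohen and Yoram Singer. 1999. A Simple, Fast, and Effective Rule Learner. In *Proceedings of AAAI-99*.

[5] Günther Eibl and Karl-Peter Pfeiffer. 2002. How to Make AdaBoost.M1 Work for Weak Base Classifiers by Changing Only One Line of the Code. In *European Conference on Machine Learning*. doi:10.1007/3-540-36755-1_7.

[6] Günther Eibl and Karl-Peter Pfeiffer. 2005. Multiclass Boosting for Weak Classifiers. *Journal of Machine Learning Research* 6, 189–210.

[7] Yoav Freund and Robert E. Schapire. 1997. A Decision-Theoretic Generalization of On-Line Learning and an Application to Boosting. *Journal of Computer and System Sciences* 55, 1, 119–139.

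[8] Indraneel Mukherjee and Robert E. Schapire. 2013. A Theory of Multiclass Boosting. *Journal of Machine Learning Research* 14, 437–497.

[9] Robert E. Schapire and Yoram Singer. 1999. Improved Boosting Algorithms Using Confidence-rated Predictions. *Machine Learning* 37, 3, 297–336.

[10] Ji Zhu, Hui Zou, Saharon Rosset, and Trevor Hastie. 2009. Multi-class AdaBoost. *Statistics and Its Interface* 2, 349–360.

## A PROOF OF THEOREM 5.1

**Within Epoch.** Fix a completed epoch $i$. Put $q=|A_i|-1$ and $L_k=\mathbf E_{\mathcal S}\exp(-\Psi_{i,k}^{y_i(x)}(x))$, so that $L_0=1$. In round $k$, write $\alpha=\alpha_{i,k}$, $u=\sqrt{1-\epsilon_{i,k}}$ and $v=\sqrt{\epsilon_{i,k}/q}$. Then $u^2+qv^2=1$, while (5) and (2) read

$$e^{q\alpha}=u/v,\qquad u^2-v^2\ge\gamma_i .$$

By (3), the round multiplies the loss of a correctly classified instance by $e^{-q\alpha}$, and that of any other instance by $e^{\alpha}$. By (4), these two groups carry the fractions $u^2$ and $qv^2$ of $L_{k-1}$. Bernoulli's inequality $t^q\ge1+q(t-1)$, at $t=e^\alpha$, gives $qe^\alpha\le u/v+q-1$. Therefore

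$$\frac{L_k}{L_{k-1}}=u^2e^{-q\alpha}+qv^2e^{\alpha}\ \le\ 2uv+(q-1)v^2=1-(u-v)^2. \tag{7}$$

Since $(u+v)^2\le2(u^2+v^2)\le2$, we have $u-v=(u^2-v^2)/(u+v)\ge\gamma_i/\sqrt2$. Multiplying (7) over the $K$ rounds yields

$$\mathbf E_{\mathcal S}\exp\big(-\Psi_{i,K}^{y_i(x)}(x)\big)\ \le\ (1-\gamma_i^2/2)^K\ \le\ e^{-\underline\rho K}. \tag{8}$$

**Across Epochs.** We claim that every $x\in S$ satisfies

$$\mathbb I\big[\tau^K_{\mathsf{Iter}}(x)\ne y(x)\big]\ \le\sum_{i\ \text{completed}}\exp\big(-\Psi_{i,K}^{y_i(x)}(x)\big). \tag{9}$$

If one of these scores is nonpositive, the right side is at least $1$. Otherwise $y(x)$ is never deleted, because deletion requires a nonpositive score. The output is then correct in both possible cases:

- If all epochs are completed, $y(x)$ collects all $I$ votes in (6). Every other class misses the vote of the epoch that deletes it.
- If training stops early, then $\epsilon_{i,k}=0$ and $d_{i,k}(x)>0$ force $h_{i,k}(x)=y_i(x)$, which is the position of $y(x)$.

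This proves (9). Averaging (9) over $S$ and applying (8) to each of its at most $|A|-1$ terms proves the theorem. □
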